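# Nash Equilibrium Learning With Higher-Order Payoff Modifications: An Exact Criterion for the Smith and BNN Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study large populations whose agents perceive their payoffs through a stable rational filter $S$ with positive static gain. We prove a new passivity inequality for all conic combinations of best response, nondecreasing impartial pairwise comparison, and nondecreasing separable excess payoff target rules. Suppose that $1/S$ is a Bernstein function with nonincreasing Lévy density, as it is for every positive mixture of current and exponentially averaged payoffs. Then the continuous rules in this class approach the Nash equilibrium set of every potential game, concave or not, and of every bounded counterclockwise dissipative payoff model with a stationary game. With a best response component, Nash convergence holds in potential games with finitely many restricted equilibria. For the Smith and Brown–von Neumann–Nash (BNN) rules the condition on $S$ is also necessary: any other such filter sustains a cycle in some potential game, from some initial state.

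## I. Introduction

Agents in population games [1] often respond to averaged, delayed or extrapolated payoffs. These effects are commonly modeled by placing a linear filter between the game and the learning rule. We ask which filters preserve Nash equilibrium learning.

Fox and Shamma [2] and Park, Martins and Shamma [3] used $\delta$-passivity to treat first-order filters in affine contractive games and strictly concave potential games. Hankins, Certório, Jeng and Martins [4] combined $\delta$-passivity with counterclockwise dissipativity (CCW) [5]. Their theorem also concerns first-order filters. If the filter has direct feedthrough, it requires the payoff model to be $\delta$-antipassive or $\delta$-passive, which for potential games is a concavity or convexity condition. The results of [6], [7] allow more rules, but they need the *filtered* mechanism to be CCW, a property that averaging can destroy (§VI). The higher-order results of [8], [9] concern replicator dynamics in contractive games.

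We extend [4, Theorem 1] in three ways.

1. We show that the standard monotone rules and their hybrids satisfy an inequality stronger than $\delta$-passivity (Theorem 1). For these rules it gives convergence under a class of filters of arbitrary order, and it removes the $\delta$-antipassivity hypothesis for first-order lags (Theorem 2).
2. We obtain Nash convergence with a best response component, for potential games with finitely many restricted equilibria (Theorem 2c).
3. For the Smith and BNN rules, we determine exactly which stable rational filters with positive static gain preserve Nash learning in all potential games, from all initial states (Theorem 3).

Our inequality involves convolution multipliers in the spirit of Zames and Falb [10]. Their argument applies to static monotone nonlinearities, whereas ours decomposes the population according to each agent's last revision.

**Notation:** A prime denotes transposition, $\mathbf 1$ is the vector of ones, and $e_i$ is the $i$-th unit vector. We apply $[v]_+:=\max\{v,0\}$ entrywise. For signals on $[0,\infty)$, $(h*p)(t):=\int_0^t h(\tau)p(t-\tau)\,d\tau$. The symbol $\oint$ denotes a time integral over one period.

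## II. Framework and Evolutionary Dynamics

We use the framework of [4]. The population state $x(t)$ lies in the simplex $\mathbb X\subset\mathbb R^n$, the payoff vector $p(t)$ lies in $\mathbb R^n$, and both are Lipschitz in time. The best response map is $\mathfrak B(p):=\arg\max_{y\in\mathbb X}y'p$, and the excess payoffs are $\hat p_j:=p_j-p'x$.

### A. Evolutionary Differential Inclusion

A rule is a locally Lipschitz map $\mathcal T:\mathbb X\times\mathbb R^n\to\mathbb R_{\ge0}^{n\times n}$. Its net flow is $\mathcal V_j:=\sum_i(x_i\mathcal T_{ij}-x_j\mathcal T_{ji})$. Given $\alpha\ge0$, the state satisfies, for almost all $t$,
$$\dot x=\alpha(y-x)+\mathcal V(x,p),\qquad y(t)\in\mathfrak B(p(t)).\tag{EDIM}$$

**Assumption 1.** Either $\mathcal T=0$ and $\alpha>0$, or $\mathcal T$ is *well-behaved*. The latter means that $\mathcal V\ne0$ implies $p'\mathcal V>0$, and that $\mathcal V(x,p)=0$ exactly when $x\in\mathfrak B(p)$.

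The correlation function $\rho(x,p):=\alpha\max_j\hat p_j+p'\mathcal V(x,p)$ is locally Lipschitz and equals $p'\dot x$ along solutions. Assumption 1, which is in force throughout, gives
$$\rho\ge0,\qquad \rho(x,p)=0\iff x\in\mathfrak B(p).\tag{1}$$

### B. Monotone Rules and Examples

**Definition 1.** An (EDIM) is *monotone* if
$$\mathcal T_{ij}(x,p)=\psi_j(p_j-p_i)+\phi_j(\hat p_j),$$
where all $\psi_j$ and $\phi_j$ are locally Lipschitz, nondecreasing, and zero on $(-\infty,0]$. Any $\alpha\ge0$ is allowed.

The first term is of impartial pairwise comparison type, and the second is of separable excess payoff target (SEPT) type. Examples are Smith's rule $\mathcal T_{ij}=[p_j-p_i]_+$, the BNN rule $\mathcal T_{ij}=[\hat p_j]_+$, the hybrid rule of [4, Example 3], and their combinations with best response. For a monotone (EDIM),
$$\rho=\alpha\max_j\hat p_j+\sum_j\hat p_j\phi_j(\hat p_j)+\sum_{i,j}x_i(p_j-p_i)\psi_j(p_j-p_i).\tag{2}$$

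## III. Payoff Mechanism and Nash Equilibrium

The payoff mechanism $\mathfrak P$ consists of a causal payoff model $\mathfrak F:\mathbf x\mapsto\mathbf u$ followed by the payoff modification
$$\dot z_i=Az_i+Bu_i,\qquad p_i=Cz_i+Du_i,\qquad i=1,\dots,n.\tag{PM}$$
Here $A$ is a Hurwitz matrix of any size, and the initial state $z(0)$ is arbitrary. The scalar transfer function is $S(s):=C(sI-A)^{-1}B+D$. The modifications in [4] are
$$S(s)=\gamma\Big(\nu+\frac1{s+\mu}\Big),\qquad \mu>0,\quad S(0)\ge0.\tag{3}$$

For a periodic input, exactly one $z(0)$ makes $z$ periodic. We call the resulting output the *periodic response*. It is obtained by multiplying the Fourier coefficient of the input at each frequency $\omega$ by $S(\mathrm i\omega)$.

### A. Stationary Game and Equilibria

The following assumption is implied by the standing assumptions of [4].

**Assumption 2.** For each Lipschitz $\mathbf x$, the signal $\mathbf u$ is bounded and locally Lipschitz, and $\mathbf p$ is Lipschitz. There is a continuous *stationary game* $\mathcal F_{\mathfrak P}:\mathbb X\to\mathbb R^n$ such that $\dot x(t)\to0$ implies $p(t)-\mathcal F_{\mathfrak P}(x(t))\to0$.

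The Nash equilibrium set is $\mathbb{NE}:=\{x\in\mathbb X\mid x\in\mathfrak B(\mathcal F_{\mathfrak P}(x))\}$.

We call $\mathfrak F$ a *game* if $u=\mathcal F(x)$ with $\mathcal F$ Lipschitz. Assumption 2 then holds with $\mathcal F_{\mathfrak P}=S(0)\mathcal F$. It is a *potential game* if some function $f$ satisfies $f(x(T))-f(x(0))=\int_0^T\mathcal F(x)'\dot x\,dt$ along all Lipschitz paths. A *restricted equilibrium* is a state $x$ such that $\mathcal F_i(x)=\mathcal F_j(x)$ whenever $x_ix_j>0$.

### B. A Class of Payoff Modifications

**Definition 2.** The class $\mathscr M$ consists of the rational functions
$$M(s)=k+ds+\int_0^\infty(1-e^{-s\tau})h(\tau)\,d\tau,\tag{4}$$
where $k>0$, $d\ge0$, and $h$ is nonnegative, nonincreasing and integrable.

These are Bernstein functions with nonincreasing Lévy density, a family that appears in Vigon's work on Wiener–Hopf factorization [11]. Since $M$ is rational, we may take $h$ to be a decaying exponential polynomial, and the poles of $M$ have negative real part. Part a) below is the classical reciprocity between Stieltjes and complete Bernstein functions [12].

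**Proposition 1.**

a) If $S(s)=c_0+\sum_{l=1}^m c_l/(s+\mu_l)$, with $m\ge1$, $c_0\ge0$ and $c_l,\mu_l>0$ for $l\geq 1$, then $1/S\in\mathscr M$.

b) For (3) with $S(0)>0$, we have $1/S\in\mathscr M$ if and only if $\gamma>0$ and $\nu\ge0$.

**Proof:** In a), take the $\mu_l$ distinct. The derivative of $S$ is negative on the real axis away from the poles. Thus $S$ has a simple zero between consecutive poles, and another to the left of all poles if $c_0>0$. By counting degrees, these are all its zeros. Hence $1/S=ds+c-\sum_l r_l/(s+\lambda_l)$ with $d\ge0$ and $r_l,\lambda_l>0$. This is (4) with $h(\tau)=\sum_l r_le^{-\lambda_l\tau}$ and $k=1/S(0)$.

In b), sufficiency follows from a), and necessity is clear if $\nu=0$. If $\nu\ne0$, then (4) forces $h(\tau)=e^{-(\mu+1/\nu)\tau}/(\gamma\nu^2)$ and $k+\|h\|_1=1/(\gamma\nu)$. Thus $\gamma>0$ and $\nu>0$. $\square$

## IV. System-Theoretic Passivity Concepts

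### A. Counterclockwise Dissipativity and $\delta$-Passivity

The following conditions are required for each Lipschitz input.

- $\mathfrak F$ is *CCW* if $\inf_T\int_0^T\dot u'x\,dt>-\infty$. Since $\mathbf u$ is bounded, this is equivalent to $\sup_T\int_0^Tu'\dot x\,dt<\infty$. Every potential game is CCW.
- $\mathfrak F$ is *$\delta$-passive* if $\inf_T\int_0^T\dot u'\dot x\,dt>-\infty$, and *$\delta$-antipassive* if $-\mathfrak F$ is $\delta$-passive.
- An (EDIM) is *$\delta$-passive* if $\inf_T\int_0^T\dot p'\dot x\,dt>-\infty$ along each solution.

### B. Recency Passivity

The next property says that the motion of the population correlates at least as well with current payoffs as with averages of past payoffs.

**Definition 3.** An (EDIM) is *recency passive* if
$$\int_0^T\dot x'(h*p)\,dt\le\|h\|_1\int_0^T\dot x'p\,dt\tag{5}$$
for every Lipschitz $\mathbf p$, every solution $\mathbf x$, every $T>0$, and every nonnegative, nonincreasing, integrable $h$.

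**Proposition 2.** A recency passive (EDIM) is $\delta$-passive.

**Proof:** For $h_\lambda(\tau):=\lambda e^{-\lambda\tau}$, integration by parts gives $\lambda(p-h_\lambda*p)=h_\lambda\,p(0)+h_\lambda*\dot p$. Thus (5) yields
$$\int_0^T\dot x'(h_\lambda*\dot p)\,dt\ge-\|p(0)\|\operatorname*{ess\,sup}_t\|\dot x(t)\|.$$
As $\lambda\to\infty$, $h_\lambda*\dot p\to\dot p$ in $L^1[0,T]$, which proves the claim. $\square$

For a monotone (EDIM), let $\Psi_j$ and $\Phi_j$ be the antiderivatives of $\psi_j$ and $\phi_j$ that vanish at zero. Define
$$H(x,r):=\alpha\max_j(r_j-r'x)+\sum_j\Phi_j(r_j-r'x)+\sum_{i,j}x_i\Psi_j(r_j-r_i).$$
This is the sum of the usual Lyapunov and storage functions of the three components [13], [2]. Set $\ell:=\rho-H$. Both $H$ and $\ell$ are nonnegative, the latter by (2) and monotonicity.

In the next lemma the vector $r$ is arbitrary, and $H$ is evaluated at the *initial* state.

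**Lemma 1.** Every solution of a monotone (EDIM) satisfies, for all $t_0\le t_1$ and $r\in\mathbb R^n$,
$$r'\big(x(t_1)-x(t_0)\big)\le(t_1-t_0)H(x(t_0),r)+\int_{t_0}^{t_1}\ell(x(t),p(t))\,dt.\tag{6}$$

**Proof:** Along the given solution, define
$$a_j(t):=\alpha y_j+\phi_j(\hat p_j),\qquad c_{lj}(t):=\psi_j(p_j-p_l),\qquad \Lambda_j(t):=\sum_l(a_l+c_{jl}).$$
These functions are measurable, and bounded on $[t_0,t_1]$. The state solves the affine equation
$$\dot\xi_j=a_j+\sum_l\xi_lc_{lj}-\Lambda_j\xi_j.\tag{7}$$
On $\mathbb X$, this is the forward equation of a Markov chain that jumps from $l$ to $j$ at rate $a_j+c_{lj}$. Let $\xi^i$ solve (7) with $\xi^i(t_0)=e_i$, and write $x^0:=x(t_0)$. Then $\xi^i(t)\in\mathbb X$ and $x(t)=\sum_ix_i^0\xi^i(t)$.

Put $E_j(t):=\exp(-\int_t^{t_1}\Lambda_j)\in(0,1]$. For $j\ne i$, variation of constants gives
$$\xi_j^i(t_1)=\int_{t_0}^{t_1}E_j\Big(a_j+\sum_l\xi_l^ic_{lj}\Big)dt.$$
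The left side of (6) equals $\sum_{i,j}x_i^0\xi_j^i(t_1)(r_j-r_i)$, in which the terms with $j=i$ vanish. Since $E_ja_j$ does not depend on $i$, this sum equals
$$\int_{t_0}^{t_1}\sum_jE_j\Big(a_j(r_j-r'x^0)+\sum_{i,l}x_i^0\xi_l^ic_{lj}(r_j-r_i)\Big)dt.$$
The integrand is at most
$$\sum_ja_j[r_j-r'x^0]_++\sum_{i,l,j}x_i^0\xi_l^ic_{lj}[r_j-r_i]_+.\tag{8}$$

Convexity of $\Psi_j$ and the identity $\Psi_j([w]_+)=\Psi_j(w)$ give
$$\psi_j(v)[w]_+\le\Psi_j(w)+v\psi_j(v)-\Psi_j(v),\qquad v,w\in\mathbb R.$$
The same holds for $\phi_j$ and $\Phi_j$. Moreover, $\sum_jy_j[r_j-r'x^0]_+\le\max_j(r_j-r'x^0)$.

Apply these bounds to (8), using $\sum_l\xi_l^i=1$ and $\sum_ix_i^0\xi_l^i=x_l$. The terms that involve $r$ add up to $H(x^0,r)$. By (2), the remaining terms add up to $\ell(x(t),p(t))$. Integration gives (6). $\square$

**Theorem 1.** Every monotone (EDIM) is recency passive.

**Proof:** First let $h$ be the indicator of $[0,\tau]$, and write $t^+:=\min\{t+\tau,T\}$. Fubini's theorem and Lemma 1 with $r=p(t)$ give
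$$\begin{aligned}\int_0^T\dot x'(h*p)\,dt&=\int_0^Tp(t)'\big(x(t^+)-x(t)\big)dt\\&\le\int_0^T\Big(\tau H(x(t),p(t))+\int_t^{t^+}\ell(x(\sigma),p(\sigma))\,d\sigma\Big)dt\\&\le\tau\int_0^T(H+\ell)\,dt=\tau\int_0^T\dot x'p\,dt.\end{aligned}$$
A general $h$ is the integral over $c>0$ of the indicators of the sets $\{h>c\}$. These sets are intervals starting at zero, and their lengths integrate to $\|h\|_1$. Integrating the inequality over $c$ proves (5). $\square$

## V. Main Results

### A. Sufficient Conditions for Learning

The first lemma follows the argument of [4, Lemma 1].

**Lemma 2.** Under Assumption 2, suppose a closed-loop solution satisfies
$$\int_0^\infty\rho(x(t),p(t))\,dt<\infty.\tag{9}$$
Then
$$\max_jp_j(t)-p(t)'x(t)\to0.\tag{10}$$
If $\alpha=0$, then also
$$\operatorname{dist}(x(t),\mathbb{NE})\to0.\tag{11}$$

**Proof:** The pair $(\mathbf x,\mathbf p)$ is bounded and Lipschitz, so Barbălat's lemma gives $\rho\to0$. By (1), each accumulation point $(x^*,p^*)$ satisfies $x^*\in\mathfrak B(p^*)$, which proves (10). If $\alpha=0$, then $\mathcal V$ vanishes at all accumulation points, so $\dot x\to0$. Hence $p^*=\mathcal F_{\mathfrak P}(x^*)$ and $x^*\in\mathbb{NE}$. $\square$

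**Theorem 2.** Let Assumption 2 hold, let $\mathfrak F$ be CCW, and let
$$S(s)=\frac{b_0+b_1s}{M(s)},\qquad M\in\mathscr M,\quad b_0\ge0.$$
Assume both of the following.

(i) The (EDIM) is recency passive, as every monotone one is, or it is $\delta$-passive and $h=0$ in (4).

(ii) Either $b_1=0$, or $b_1>0$ and $\mathfrak F$ is $\delta$-antipassive, or $b_1<0$ and $\mathfrak F$ is $\delta$-passive.

Then every closed-loop solution has the following properties.

a) It satisfies (9) and (10).

b) If $\alpha=0$, it satisfies (11).

c) If $b_1=0<b_0$ and $\mathfrak F$ is a potential game with finitely many restricted equilibria, then $x(t)$ converges to a single Nash equilibrium, for any $\alpha\ge0$.

**Proof:** Define $\zeta$ by
$$kp+d\dot p+\big(\|h\|_1p-h*p\big)=b_0u+b_1\dot u+\zeta.\tag{12}$$
If $b_1\ne0$, properness of $S$ forces $d>0$ and $D=b_1/d\neq0$, so $\mathbf u$ is Lipschitz by (PM). Thus $\zeta$ is bounded in all cases. The Laplace transform of $\zeta_i$ is
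$$M(s)C(sI-A)^{-1}z_i(0)-dp_i(0)+b_1u_i(0).$$
This rational function has its poles in the open left half-plane. It vanishes as $s\to+\infty$ because $\zeta$ is bounded. Hence $\zeta$ decays exponentially.

Multiply (12) by $\dot x'$ and integrate:
$$\begin{aligned}k\int_0^T\rho\,dt&+\int_0^T\dot x'\big(\|h\|_1p-h*p\big)dt\\&=\int_0^T\big(b_0u'\dot x+b_1\dot u'\dot x-d\,\dot p'\dot x+\zeta'\dot x\big)dt.\end{aligned}\tag{13}$$
The four terms on the right are bounded above uniformly in $T$. This follows, in order, from CCW, from (ii), from (i) with Proposition 2, and from the decay of $\zeta$. The second integral on the left is nonnegative by (i). This proves (9), and Lemma 2 gives a) and b).

For c), rescale $M$ so that $b_0=1$. We show that every accumulation point of $\mathbf x$ is a restricted equilibrium. For $\alpha=0$ this follows from b), so let $\alpha>0$. Put $g:=(\max_jp_j)\mathbf 1-p\ge0$. Since $x'g\le\rho/\alpha$, the function $x'g$ is integrable and tends to zero. We claim that
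$$x(t)'(h*g)(t)\to0.\tag{14}$$

To prove this, assume $h\ne0$. By (13), $\int_0^T\dot x'(h*p)\,dt$ is bounded below. Using $\mathbf 1'\dot x=0$ and integrating by parts, we get
$$\int_0^T\dot x'(h*p)\,dt=-\int_0^T\dot x'(h*g)\,dt\le h(0)\int_0^Tx'g\,dt-\int_0^Tx'\big(|\dot h|*g\big)dt.$$
Therefore $x'(|\dot h|*g)$ is integrable. The zeros of the analytic function $\dot h$ are isolated, so Tonelli's theorem gives $\int_\tau^\infty x(t)'g(t-\tau)\,dt<\infty$ for almost every $\tau>0$. For these $\tau$, Barbălat's lemma gives $x(t)'g(t-\tau)\to0$. Dominated convergence proves (14).

Now let $t_m\to\infty$ with $x(t_m)\to x^*$, and suppose $x_i^*x_j^*>0$. For every small $\sigma>0$ and all large $m$, both $x_i$ and $x_j$ are bounded away from zero on $[t_m,t_m+\sigma]$. Hence $g_i$, $g_j$, $h*g_i$ and $h*g_j$ tend to zero uniformly on these intervals. Subtract components $i$ and $j$ of (12), use $p_i-p_j=g_j-g_i$, and integrate. This gives
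$$\int_{t_m}^{t_m+\sigma}(u_i-u_j)\,dt\to0.$$
Since $\mathbf u$ is Lipschitz and $\sigma$ is arbitrarily small, $\mathcal F_i(x^*)=\mathcal F_j(x^*)$.

The limit set of $\mathbf x$ is therefore finite. It is also connected, so $x(t)\to x^*$ for some $x^*$. Then $p(t)\to S(0)\mathcal F(x^*)$, and (10) shows that $x^*\in\mathbb{NE}$. $\square$

The hypotheses of [4, Theorem 1] correspond to the case $M(s)=\mu+s$, $b_0=\gamma(1+\mu\nu)$ and $b_1=\gamma\nu$. For lags, Proposition 1 supplies a different factorization, with $b_1=0$. Together with Theorems 1 and 2, it gives the following.

**Corollary 1.** Let the (EDIM) be monotone, let Assumption 2 hold, and let $\mathfrak F$ be CCW. For every $S$ in Proposition 1a), including (3) with $\gamma,\nu>0$, conclusions a)–c) hold with $b_0=1$ and $b_1=0$. No $\delta$-passivity or $\delta$-antipassivity of $\mathfrak F$ is needed.

**Remark 1.** In [4], the conclusion corresponding to (10) is stated as $\operatorname{dist}(x(t),\mathfrak B(p(t)))\to0$. The argument given there proves (10), but the distance version can fail because $\mathfrak B$ is not lower semicontinuous. Take $n=2$, Smith's rule, $\mathcal F(x)=-x$, $S=1/(s+1)$ and $x_1(0)\ne\frac12$. Then $x(t)\to(\frac12,\frac12)'$. By uniqueness of solutions, $(x_1,p_1-p_2)$ never reaches its rest point. Hence $p_1\ne p_2$ at arbitrarily large times, and at those times $\mathfrak B(p)$ is a vertex.

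**Remark 2.** The finiteness hypothesis in c) cannot simply be deleted. Take $\alpha=1$, $\mathcal T=0$, $S=1/(s+\frac12)$ and $\mathcal F=\nabla f$ with $f(x)=x_3(x_1-x_2-\frac14)$. Along $x(t)=\frac14(2+\sin t,\,2-\sin t,\,0)'$, the periodic response has $p_1=p_2=0$ and $p_3\le-\frac12+\frac1{\sqrt5}<0$. Thus $x+\dot x\in\mathfrak B(p)$, so $\mathbf x$ is a periodic solution. However, $x(\pi/2)\notin\mathbb{NE}$.

### B. Necessity for the Smith and BNN Rules

From now on in this section, $\alpha=0$. A *loop* is a $\Theta$-periodic solution $(\mathbf x,\mathbf p)$ of $\dot x=\mathcal V(x,p)$ such that all entries of $\mathbf x$ are positive, $\dot x$ never vanishes, and $\mathbf x$ is injective on $[0,\Theta)$. By Assumption 1, every loop has $\oint p'\dot x>0$.

**Lemma 3.** Let $S(0)>0$ and let $(\mathbf x,\mathbf p)$ be a loop. Suppose $\mathbf p$ is the periodic response to a Lipschitz $\Theta$-periodic input $\mathbf u$ with $\oint u'\dot x=0$. Then, for some potential game and some $z(0)$, $\mathbf x$ is a closed-loop solution that violates (11).

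**Proof:** The formula $f(x(t)):=\int_0^tu'\dot x\,d\sigma$ defines a function on the closed curve traced by $\mathbf x$. Since $\mathbf x$ is a $C^1$ embedding of a circle, it is bi-Lipschitz. Thus, for some $K$ and all $t_0,t_1$ with $|t_1-t_0|\le\Theta/2$,
$$\|u(t_1)-u(t_0)\|\le K\|x(t_1)-x(t_0)\|,$$
$$\Big|\int_{t_0}^{t_1}\big(u(\sigma)-u(t_0)\big)'\dot x(\sigma)\,d\sigma\Big|\le K\|x(t_1)-x(t_0)\|^2.$$
The last integral is the first-order Taylor remainder of $f$ with prescribed gradient $u$.

By Whitney's extension theorem [14, Ch. VI, Theorem 4], data on a compact set that satisfy these two inequalities extend to a function on $\mathbb R^n$ with Lipschitz gradient. Hence $\mathcal F:=\nabla f$ is a potential game with $\mathcal F(x(t))=u(t)$. With the periodic initial state of (PM), $\mathbf x$ solves the closed loop.

If (11) held, periodicity would make every $x(t)$ an interior Nash equilibrium. Then $u(t)$, and hence $p(t)$, would be a multiple of $\mathbf 1$ for all $t$. This contradicts $\dot x\ne0$. $\square$

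We now consider the rules
$$\mathcal T_{ij}=\beta_1[p_j-p_i]_++\beta_2[\hat p_j]_+,\qquad \beta_1,\beta_2\ge0,\quad\beta:=\beta_1+\beta_2>0.\tag{15}$$
A *profile* is a smooth $\Theta$-periodic function $P\ge0$ that vanishes on an interval of positive length and attains its maximum exactly at the multiples of $\Theta$.

**Lemma 4.** Let $P$ be a profile and put $\Delta:=\Theta/n$. For all large $n$, rule (15) has a loop with $p_j(t)=nP(t-j\Delta)$. For every continuous $\Theta$-periodic function $Q$, these loops satisfy
$$\lim_{n\to\infty}\oint\sum_jx_j(t)Q(t-j\Delta)=\Theta\,Q(0).\tag{16}$$

**Proof:** Brouwer's theorem, applied to the period map on $\mathbb X$, gives a periodic solution $\mathbf x$. Put $L:=\max|\dot P|$ and $G:=\max_j\hat p_j/n$. By (2) and Jensen's inequality, $\rho\ge\beta(nG)^2$. Hence, almost everywhere,
$$\dot G\le2L-\rho/n\le2L-\beta nG^2.$$
Since $G$ is periodic, $G\le\sqrt{2L/(\beta n)}$. It follows that
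$$\sum_jx_j(t)\big(P(0)-P(t-j\Delta)\big)\le L\Delta+\sqrt{2L/(\beta n)}.$$
Thus, for each $\eta>0$, the mass of the strategies with $j\Delta$ within $\eta$ of $t$ modulo $\Theta$ tends to one, uniformly in $t$. This proves (16).

The outflow rates are bounded, so if $x_j$ vanished at some time, periodicity would force $x_j\equiv0$. But at $t=j\Delta$ strategy $j$ is the unique best strategy, and $x_j=0$ would give $\dot x_j>0$. Hence $\mathbf x$ has positive entries. For large $n$, each $p(t)$ has a zero entry and a positive entry. Therefore $x(t)\notin\mathfrak B(p(t))$ and $\dot x(t)\ne0$.

Finally, choose $\eta$ so that $P$ vanishes on an interval of length $3\eta$. Take $n$ so large that $\Delta\le\eta$ and the mass above exceeds $\frac12$. If $x(t_0)=x(t_1)$, then some $j\Delta$ is within $\eta$ of both times modulo $\Theta$. We may therefore assume $t_0\le t_1\le t_0+2\eta$. Some strategy $l$ has $p_l=0$ throughout $[t_0,t_1]$. It has no inflow and positive outflow there, so $x_l$ strictly decreases. Hence $t_0=t_1$. $\square$

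**Theorem 3.** Fix a rule (15), with $\alpha=0$, and a modification (PM) with $S(0)>0$. The following are equivalent.

a) $1/S\in\mathscr M$.

b) For every $n$ and every CCW $\mathfrak F$ for which Assumption 2 holds, (11) holds from all initial states $(x(0),z(0))$.

c) For every $n$ and every potential game, (11) holds from all initial states $(x(0),z(0))$.

If a) fails, some potential game has a periodic closed-loop solution that violates (11).

**Proof:** Theorems 1 and 2 show that a) implies b), and c) is a special case of b). It remains to prove a) assuming that no potential game has a periodic solution violating (11). Under this assumption, the hypothesis of Lemma 3 is never met.

Put $M:=1/S$. Fix a smooth even function $\chi$ with $\chi(0)=1$ that strictly decreases on $[0,1]$ and vanishes on $[1,\infty)$.

*Step 1: $S$ has no imaginary zeros.* Suppose $S(\mathrm i\omega_1)=0$ with $\omega_1>0$. Choose $\omega_0>0$ such that every zero of $S$ in $\mathrm i\omega_1\mathbb Q$ lies in $\mathrm i\omega_0\mathbb Z$. With $a:=\pi/\omega_0$ and $\Theta:=8a$, define a profile by
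$$P(t):=\int_{-a}^a\chi\Big(\frac{t-\sigma}{2a}\Big)d\sigma,\qquad |t|\le4a.$$
Its Fourier coefficients vanish at the nonzero multiples of $\omega_0$, hence at all harmonics where $S$ vanishes. Dividing the other coefficients by $S$ gives a smooth periodic $U$ whose periodic response is $P$.

For every $c\in\mathbb R$, the function $U_c(t):=U(t)+c\sin\omega_1t$ has the same response. Take the loop of Lemma 4 and $u_j(t):=nU_c(t-j\Delta)$. Then $\oint u'\dot x=-\oint\dot u'x$ is affine in $c$. Its slope is nonzero for large $n$, by (16) with $Q(t)=\cos\omega_1t$. Some $c$ therefore meets the hypothesis of Lemma 3, a contradiction.

*Step 2: a sign condition.* Take any profile $P$ and a loop from Lemma 4. For $\lambda\ge0$, let $\mathbf u_\lambda$ be obtained from $\mathbf p$ by the Fourier multiplier $M(\mathrm i\lambda\omega)$, and set $w(\lambda):=\oint u_\lambda'\dot x$. The function $w$ is continuous, because $\mathbf p$ is smooth and $M$ is continuous and polynomially bounded on the imaginary axis. Also, $w(0)=M(0)\oint p'\dot x>0$.

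Rule (15) is positively homogeneous in $p$, so $(x(\lambda t),\lambda p(\lambda t))$ is a loop for every $\lambda>0$. Its payoff is the periodic response to $\lambda u_\lambda(\lambda t)$, and the integral in Lemma 3 equals $\lambda w(\lambda)$. Hence $w$ never vanishes, and so $w>0$.

If $M(\infty)$ is finite, then $w(\lambda)\to M(\infty)\oint p'\dot x$ as $\lambda\to\infty$, since $\dot x$ has zero mean. Because $M(\infty)\ne0$, we obtain
$$M(\infty)>0\quad\text{whenever it is finite}.\tag{17}$$

By partial fractions, the operator $\mathcal L$ with symbol $sM(s)$ has the form
$$(\mathcal LQ)(t)=\Pi\big(\tfrac d{dt}\big)Q(t)+\int_{\mathbb R}\kappa(\tau)Q(t-\tau)\,d\tau.$$
Here $\Pi$ is a polynomial, and $\kappa$ decays exponentially and is continuous away from zero. The operator $\mathcal L$ annihilates constants. We have
$$0<w(1)=-n\oint\sum_jx_j(t)(\mathcal LP)(t-j\Delta).$$
By (16), $(\mathcal LP)(0)\le0$ for every profile $P$.

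*Step 3: a maximum principle.* Let $Q\ge0$ be smooth and bounded with $Q(0)=0$, and let $c>\sup Q$. Extend $\chi(t/R)(c-Q(t))$ from $|t|\le3R/2$ with period $3R$. This is a profile. As $R\to\infty$, it converges boundedly and pointwise to $c-Q$, and its derivatives at zero converge as well. Step 2 therefore gives
$$(\mathcal LQ)(0)\ge0.\tag{18}$$
We test (18) as in Courrège's characterization of the positive maximum principle [15].

- Functions $Q$ supported near $-\tau$ give $\kappa(\tau)\ge0$ for $\tau\ne0$.
- The choice $Q(t)=1-\cos\omega t$ gives $\operatorname{Im}M(\mathrm i\omega)\ge0$ for $\omega>0$.
- Suppose $m:=\deg\Pi\ge3$. Let $Q_0\ge0$ be smooth, compactly supported, and equal to $t^2\pm t^m$ near zero. For one of the two signs, $Q_0(t/\varepsilon)$ violates (18) when $\varepsilon$ is small. Hence $\deg\Pi\le2$.

In particular, the relative degree $r=\deg\Pi-1$ of $S$ is $0$ or $1$.

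*Step 4: the representation.* For $\omega\ge0$, the continuous argument of $M(\mathrm i\omega)$ starts at zero and stays in $[0,\pi]$. It tends to $\pi/2$ if $r=1$, and to $0$ if $r=0$, by (17). On the other hand, $S$ is stable. If it has $N$ zeros in the open right half-plane, the total change of this argument is $(r+2N)\pi/2$. Thus $N=0$.

Consequently,
$$M(s)=ds+c-\int_0^\infty e^{-s\tau}h(\tau)\,d\tau$$
for some $d\ge0$, some $c\in\mathbb R$, and a decaying exponential polynomial $h$. On $(0,\infty)$ we have $-\dot h=\kappa\ge0$, so $h$ is nonincreasing and nonnegative. This is (4) with $k=M(0)>0$. $\square$

By Proposition 1b), the first-order modifications (3) with positive static gain that pass this test are exactly those with $\gamma>0$ and $\nu\ge0$. Every first-order lead and every first-order Padé approximation of a delay fails it. So does every cascade of two strictly proper exponential smoothers.

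### C. $\delta$-Passivity of the Rule Does Not Suffice

The next result shows that Corollary 1 is false for general $\delta$-passive rules.

**Proposition 3.** There are a well-behaved rule with $\delta$-passive (EDIM), a potential game, and a modification (3) with $\gamma,\nu>0$, for which a periodic solution violates (11).

**Proof:** Every rule $\mathcal T_{ij}=\phi(\hat p_j)$, with $\phi$ Lipschitz, zero on $(-\infty,0]$ and positive on $(0,\infty)$, is well-behaved and $\delta$-passive, whether or not $\phi$ is monotone; see [16, Theorem 2] and [4, §§II, IV]. We construct such a $\phi$.

Take a BNN loop $(\mathbf x^0,\mathbf p^0)$ from Lemma 4, and let $v:=\hat p^0$. Each $v(t)$ has entries of both signs. Choose $j$ and a value $v_*>0$ attained by $v_j$. For $0<\eta<v_*/2$, let $\phi(\sigma)$ equal $2v_*-\sigma$ when $|\sigma-v_*|\le\eta$ and $[\sigma]_+$ when $|\sigma-v_*|\ge2\eta$, with linear interpolation in between.

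For nonnegative integer multiples $\omega$ of $2\pi/\Theta$, put
$$\varepsilon:=[\eta-|v_j-v_*|]_+,\qquad v^\omega:=v+\varepsilon\sin(\omega t)e_j,$$
$$a^\omega:=\phi(v^\omega)=\phi(v)-\varepsilon\sin(\omega t)e_j.$$
For $a$ near $[v]_+$, the linear equation $\dot\xi=a-(\mathbf 1'a)\xi$ has a unique periodic solution, and it satisfies $\mathbf 1'\xi=1$. This solution depends continuously in $C^1$ on $a$ in the uniform norm, and it equals $\mathbf x^0$ when $a=[v]_+$. We have $\|a^\omega-[v]_+\|_\infty\le3\eta$, and embeddings are open in $C^1$. We may therefore fix $\eta$ so that, for all $\omega$, the solution $\xi^\omega$ for $a^\omega$ is an embedded curve with positive entries.

Define $q^\omega:=[v^\omega]_+-\theta^\omega[-v]_+$, where $\theta^\omega(t)>0$ is chosen to make $(q^\omega)'\xi^\omega=0$. Then $\phi(q^\omega)=a^\omega$, so $(\xi^\omega,q^\omega)$ is a loop for the rule defined by $\phi$.

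As $\omega\to\infty$, $a^\omega\to a^0$ weakly. The Arzelà–Ascoli theorem and uniqueness give $\xi^\omega\to\xi^0$ uniformly. Hence $q^\omega-q^0$ is $\sin(\omega t)$ times a fixed continuous function, plus a uniformly vanishing term. Also, $(q^\omega-q^0)'\xi^\omega=-(q^0)'\xi^\omega\to0$ uniformly. Since $a^\omega_i=0$ wherever $v_i\le0$,
$$\oint(q^\omega-q^0)'\dot\xi^\omega=\oint\varepsilon\sin(\omega t)\big(\phi(v_j)-\varepsilon\sin(\omega t)\big)+o(1)\to-\frac12\oint\varepsilon^2<0.$$

Let $r^\omega$ be the periodic response of $\lambda/(s+\lambda)$ to $q^\omega$. For fixed $\lambda$, $r^\omega\to r^0$ uniformly as $\omega\to\infty$. Moreover, $r^0\to q^0$ uniformly as $\lambda\to\infty$. The velocities $\dot\xi^\omega$ are uniformly bounded. Taking first $\lambda$ and then $\omega$ large, we obtain $\oint(q^\omega-r^\omega)'\dot\xi^\omega<0$.

Hence, for some $k>0$, the input $u:=kq^\omega+q^\omega-r^\omega$ satisfies $\oint u'\dot\xi^\omega=0$. Its periodic response under $S:=\big(k+s/(s+\lambda)\big)^{-1}$ is $q^\omega$. This $S$ has the form (3) with $\gamma,\nu>0$, and Lemma 3 completes the proof. $\square$

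## VI. Example

Consider commuters who choose between two congestible roads and a transit service that improves with ridership:
$$\mathcal F(x)=-(1+2x_1,\ 1+2x_2,\ 4-4x_3)'.$$
They combine current payoffs with a short-run and a long-run average:
$$S(s)=\frac12+\frac1{4(1+s)}+\frac1{4(1+10s)}.$$

This is a potential game with $\dot u'\dot x=-2\dot x_1^2-2\dot x_2^2+4\dot x_3^2$. Oscillations along $e_1-e_2$ and along $e_3-e_1$ show that it is neither $\delta$-passive nor $\delta$-antipassive. Thus [4, Theorem 1] would not apply even with only one of the two averages. Since $\operatorname{Im}S(\mathrm i)<0<\operatorname{Re}S(\mathrm i)$, the same oscillations show that the filtered mechanism is neither CCW nor $\delta$-antipassive.

The restricted equilibria are the three vertices, the three edge midpoints and $(\frac16,\frac16,\frac23)'$. By Corollary 1, every solution of every monotone (EDIM), with or without best response, converges to one of the three Nash equilibria $e_3$, $(\frac12,\frac12,0)'$ and $(\frac16,\frac16,\frac23)'$.

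## VII. Conclusions

We showed that monotone hybrid rules are recency passive, and used this to extend the theorem of [4] to a class of payoff modifications of arbitrary order. For the Smith and BNN rules, $1/S\in\mathscr M$ is the exact condition for Nash learning in all potential games from all initial states. The converse lets the number of strategies grow. The exact condition for a fixed number of strategies, or for other individual rules, is not determined here.
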